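\documentclass{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\out}{Q_{\mathrm{out}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat\theta}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Optimal depth for in-context learning of simple linear regression
with outliers using transformer with linear self-attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning of regression is often explained by exhibiting
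weights with which a transformer executes a known solver. For simple
linear regression, two layers of linear self-attention approximate the
closed form least squares estimate, because layer normalization can
divide. That construction divides all samples by the same number,
although the normalization offers each sample a divisor of its own. In
this paper, we show that these separate divisors let the transformer
discard outliers, and we determine how many layers this takes. Suppose
that all but $s\le N/200$ of the $N$ samples lie on a line. Without
feed-forward layers, but with any width and any real weights, the least
depth for predicting the line with worst-case error $\eps$ is
\[
\Theta\left(1+\min\left\{\log s,\ \sqrt{\log(1/\eps)},\
\frac{\log(1/\eps)}{\log(N/s)}\right\}\right).
\]
Thus a closed form solution exists at depth of order $\log s$ and not
below. At smaller depths $L$ and a fixed fraction of outliers, the best
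error is $2^{-\Theta(L^2)}$.
\end{abstract}

\section{Introduction}

A transformer learns in context when it reads input-output examples in
its prompt and answers a new query with its weights unchanged
\cite{Brown}. Regression is the standard test case, since there one can
ask which solver the layers execute and how many layers a given accuracy
costs.

\cite{Garg} observed that trained transformers come close to least
squares on linear tasks. \cite{Oswald} realized a gradient descent step
by a linear self-attention layer, and \cite{Bai} gave constructions for
ridge regression, Lasso and other estimators. \cite{Fu,Giannou}
implemented Newton-type iterations, whose error eventually decreases
doubly exponentially in the depth. \cite{Gatmiry} showed that linear
attention needs a depth logarithmic in the condition number. Layer
normalization entered this subject through \cite{Akyurek}, where it
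performs a division. With this idea, \cite{H1} approximated the closed
form solution of simple regression in two layers, and \cite{H2} used a
mask to remove the assumption of a long prompt. \cite{Wu} proved that a
looped normalized transformer learns the power method, and \cite{Ni}
studied layer normalization as a nonlinearity in feed-forward networks.
Corrupted examples have also been considered. \cite{Anwar} proved that
one altered example can control the prediction of a one-layer linear
transformer, \cite{Li} related depth to robustness in a classification
model, and \cite{Cheng,Tables} examined regression from noisy or
contaminated examples. We know of no earlier result that determines the
depth needed to remove outliers.

In the construction of \cite{H1}, the second normalization divides by
essentially the same number at every position, namely the variance of
the inputs. However, the positions are normalized separately, so a layer
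could divide each sample by a different number. This is the only way in
which the architecture can act nonlinearly on an individual sample.
Without it, a layer applies one linear map to all samples (see also
\cite{Vladymyrov}). We therefore ask the following question. \emph{Can
these separate divisions be used to ignore bad samples, and if so, is
there still a closed form solution with a fixed number of layers?}

The answer is yes to the first part and no to the second. We keep the
architecture and the prompt of \cite{H1} and allow $s$ of the $N$
samples to be arbitrary outliers. Theorem \ref{th:main} gives the least
depth up to an absolute constant factor, as stated in the abstract. The
three terms correspond to three solvers: a closed form solution, an
iteration in which every sample tests its own collinearity with the
others, and an iteration of trimming and least squares. The second one
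gains of order $L$ bits per layer in an $L$-layer model. Its error
$2^{-\Theta(L^2)}$ lies between the rates of gradient descent and of
Newton's method. The lower bound shows that no width, number of heads or
size of weights improves on the best of the three. It applies also to
any estimator that returns the exact line on our hard prompts, such as
least absolute deviations.

Several ingredients are borrowed. Division by normalization is from
\cite{Akyurek,H1}. Alternating trimming with least squares
\cite{Bhatia}, scoring by agreement \cite{Fischler} and algebraic
correction of errors \cite{Welch} are classical. The lower bound follows
the pattern of a resisting oracle \cite{Nemirovski}. It uses a basis of
maximal volume (an Auerbach basis), and it matches moments exactly by a
topological argument, in the spirit of the theory of designs
\cite{Kane}.

Section 2 defines the task and the model. The constructions are in
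Section 3 and the matching lower bound is in Section 4. Section 5 lists
what remains open. Three technical lemmas are proved in the appendices.

\section{Problem setting}

\subsection{Notations}

Logarithms are to base $2$, and the constants in $O$, $\Omega$ and
$\Theta$ are absolute. A line $\theta=(\theta_0,\theta_1)$ has values
$\theta(x)=\theta_0+\theta_1x$ and norm
$\|\theta\|:=|\theta_0|+|\theta_1|$. We write $\bA[n,:]$ for the $n$-th
row of a matrix, and $\clip(z):=(|z|-|z-1|+1)/2$ for the projection of
$z$ onto $[0,1]$.

\subsection{Setting of in-context learning with outliers}

Fix integers $N$ and $s$ with $1\le s\le N/200$, and put
\begin{align}
T:=N+1,\qquad \alpha:=\frac sN,\qquad
\beta:=\frac{s+1}{T}\le 2\alpha\le\frac1{100}.
\end{align}
The prompt $\bP$ is the $T\times3$ matrix with rows $[1,x_n,y_n]$. The
first $N$ rows are the samples. The last row has $x_T=u$, the prediction
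point, and $y_T=0$. We write $\av z:=T^{-1}\sum_{n=1}^Tz_n$ for an
average over all rows, and $V$ for the empirical variance of
$x_1,\ldots,x_N$.

For $0\le\tau\le1$, a pair $(\bP,\theta)$ is \emph{$\tau$-admissible} if
all entries of $\bP$ lie in $[-1,1]$, $V\ge1/4$, and there is a set
$\cG\subset\{1,\ldots,N\}$ of at least $N-s$ inliers such that
\begin{align}
|e_n|\le\tau\quad(n\in\cG),\qquad\text{where } e_n:=y_n-\theta(x_n).
\end{align}
The target is $\theta(u)$. At most $\beta T$ rows lie outside $\cG$.
This count includes the last row, which we treat as one more outlier, so
that no mask is needed.

\subsection{Weighted least squares estimate}

We call an ordered pair $(i,j)\in\cG\times\cG$ \emph{separated} if
$|x_i-x_j|\ge1/2$.

\begin{lemma}\label{lem:wls}
Let $(\bP,\theta)$ be $\tau$-admissible. There are at least $T^2/20$
separated pairs. If weights $\omega_n\in[0,1]$ equal $1$ on $\cG$, then
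$\bA:=\av{\omega\,[1,x]^\top[1,x]}$ has $\det\bA\ge1/5$, and the
weighted least squares line $\hth:=\bA^{-1}\av{\omega y\,[1,x]^\top}$
satisfies
\begin{align}\label{eq:wls}
\|\hth-\theta\|\le20\av{\omega|e|}.
\end{align}
Moreover $\|\theta\|\le40$.
\end{lemma}

\begin{proof}
We have $\sum_{i,j\le N}(x_i-x_j)^2=2N^2V\ge N^2/2$. At most $2sN$ of
these terms involve an outlier, and each is at most $4$. Since
$N\ge200$,
\[
\sum_{i,j\in\cG}(x_i-x_j)^2\ge0.46N^2\ge0.45T^2.
\]
Pairs that are not separated contribute at most $T^2/4$, which gives the
first claim. Also
$\det\bA=(2T^2)^{-1}\sum_{i,j}\omega_i\omega_j(x_i-x_j)^2\ge1/5$. Hence
the entries of $\bA^{-1}$ are at most $5$ in absolute value, and
\eqref{eq:wls} follows from
$\hth-\theta=\bA^{-1}\av{\omega e\,[1,x]^\top}$. If $\omega$ is the
indicator of $\cG$, the same bounds give $\|\hth\|\le20$ and
$\|\hth-\theta\|\le20\tau$.
\end{proof}

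In particular, the $\tau$-admissible pairs form a compact set.

\subsection{Transformer structure}

We use the model $\TF(D,L,K)$ of \cite{H1}, with model dimension $D$,
$L\ge1$ layers and $K$ heads. An affine map applied to each row of $\bP$
gives the $T\times D$ matrix $\bQ_1$. For $l=1,\ldots,L$,
\begin{align}
\bH_l&:=\sum_{h=1}^K\bQ_l\bW_{l,h,3}\bW_{l,h,1}\bQ_l^\top\bQ_l\bW_{l,h,2},
\label{eq:lsa}\\
\bQ_{l+1}[n,:]&:=\bQ_l[n,:]+
\frac{\bH_l[n,:]-\mu_{l,n}\mathbf 1^\top}{\sigma_{l,n}}.
\label{eq:ln}
\end{align}
Here the weights are $D\times D$ matrices, $\mathbf1$ is the vector of
ones, $\mu_{l,n}$ is the mean of the entries of $\bH_l[n,:]$, and
$\sigma_{l,n}^2$ is their variance plus a constant $\kappa\ge0$. The
model of \cite{H1} has $\kappa=0$, and implementations take $\kappa>0$.
Our results hold in both cases. The output $\out(\bP)$ is an affine
function of all entries of $\bQ_{L+1}$. The weights may depend on $N$,
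$s$ and the desired accuracy.

The \emph{error} of a transformer is the supremum of
$|\out(\bP)-\theta(u)|$ over all $0$-admissible pairs. It is infinite if
some $\sigma_{l,n}$ vanishes on such a prompt. We denote by $L^*(\eps)$
the least $L$ for which some $\TF(D,L,K)$ has error at most $\eps$.

\section{A construction of transformer}

\subsection{Operations of a layer}

We describe the constructions as programs acting on a table with $T$
rows, whose columns are called \emph{registers}. The initial registers
are $1,x,y$. If $z_{n,i}$ is the entry of the $i$-th register in row
$n$, a \emph{form} is a column of the type
\begin{align}
a_n=\sum_{i,j,j'}c_{ijj'}\,z_{n,i}\av{z_jz_{j'}}
\end{align}
with constant coefficients. Since $1$ is a register, linear combinations
of registers and averages $\av{z_jz_{j'}}$ are forms. A register is
\emph{shared} if it has the same value in all rows. The product of a
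shared register and any register is also a form. Given a compact set of
prompts, we allow three operations.
\begin{enumerate}
\item[(O1)] Append any number of forms, all divided by one form that is
positive in every row for every prompt of the set. The divisor may be
$1$.
\item[(O2)] Append the products of any number of registers with one
register.
\item[(O3)] Append the absolute value of one register.
\end{enumerate}

\begin{lemma}\label{lem:sim}
Suppose that a program has $p$ operations and appends $m$ registers. For
every $\eta>0$, there is a $\TF(D,L,K)$ with $L\le3p$, $D=O(m)$ and
$K=D^2$ whose output is within $\eta$ of the last register in row $T$,
on the whole compact set. Only the weights depend on $\eta$.
\end{lemma}

The proof is in Appendix \ref{app:sim}.

\subsection{Basic computations}\label{sec:basic}

We use the following three computations.

First, all monomials in $x,y$ of degree at most $d$ are obtained by
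$O(\log 2d)$ operations and $O(d^2)$ registers. Indeed, multiplying
$1,x,\ldots,x^{j}$ by $x^j$ doubles the available range of powers by one
use of (O2). We then double the range of powers of $y$ in the same way.

Second, any family of polynomials of degree at most $d$ in shared
registers is obtained by $O(\log 2d)$ operations. One use of (O1) forms
all pairwise products of shared registers, and this doubles the
available degree.

Third, given a register $\omega$ as in Lemma \ref{lem:wls}, the line
$\hth$ is obtained by $O(1)$ operations. We append $\omega x$, and then
the five averages in the definition of $\hth$. Now $\det\bA$ and the
numerators in Cramer's rule are forms, so (O1) gives $\hth_0$ and
$\hth_1$ as shared registers. The column $\hth(x_n)$ is then a form, and
its last entry is $\hth(u)$.

It remains to find good weights. Both solvers below use the determinant
$\Delta_{nij}$ of the rows $n,i,j$ of $\bP$. It has degree at most one
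in each of the three points. Subtracting a combination of the first two
columns from the third gives
\begin{align}\label{eq:det}
\Delta_{nij}=e_n(x_j-x_i)+e_i(x_n-x_j)+e_j(x_i-x_n).
\end{align}
The three coefficients have absolute values summing to at most $4$.

\subsection{Closed form solution}\label{sec:closed}

Let $\tau=0$ and $r:=s+2$. We define
\begin{align}
F_n:=\sum\ \prod_{\nu=1}^r\Delta_{n\,i_\nu j_\nu}^2,
\qquad \omega_n:=\frac1{1+RF_n},
\end{align}
where $R>0$ and the sum is over all lists $(i_1,j_1,\ldots,i_r,j_r)$ of
$2r$ distinct rows.

At most $s+1$ rows are outside $\cG$, so each list has a pair inside
$\cG$. By \eqref{eq:det}, $F_n=0$ and $\omega_n=1$ for $n\in\cG$.

On the other hand, some list consists entirely of separated pairs.
Otherwise a maximal family of disjoint separated pairs would cover at
most $2(s+1)$ rows, and every separated pair would meet one of these
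rows. There would then be at most $4\beta T^2<T^2/20$ separated pairs,
contrary to Lemma \ref{lem:wls}. This list and \eqref{eq:det} give
$F_n\ge(e_n/2)^{2r}$ for every $n$. Since $\xi/(1+\xi^{2r})\le1$ for
$\xi\ge0$, we obtain $\omega_n|e_n|\le2R^{-1/(2r)}$, and by
\eqref{eq:wls},
\begin{align}\label{eq:closed}
\|\hth-\theta\|\le40R^{-1/(2r)}.
\end{align}

We next count the operations. Expand the product in $F_n$ into
monomials. By inclusion and exclusion, a sum over $2r$ distinct rows of
a product of monomials is a polynomial of degree at most $2r$ in the
averages $\av{x^ay^b}$, where here $a+b\le4r$. Thus $F_n$ is a
polynomial of degree at most $2r$ in $(x_n,y_n)$, whose coefficients are
polynomials of degree at most $2r$ in $O(r^2)$ shared averages. By
Section \ref{sec:basic}, $F_n$, $\omega_n$ and $\hth$ take $O(\log r)$
operations and $2^{O(r\log r)}$ registers. These numbers do not depend
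on $R$.

\subsection{Iterative solution}\label{sec:iter}

Fix an integer $k\ge1$ and put $m:=4000k$. We compute the monomials of
degree at most $2m^2$ once, by $O(\log2k)$ operations. We now describe
one round. It starts from a shared line $\hth$ and a constant $w>0$ with
$\|\hth-\theta\|\le w$. We put $w':=\beta w/k$ and assume
$\tau\le w'/400$, which implies $\tau\le w/(10m)$. The round computes
\begin{align}
\chi_n&:=\clip\bigl(3-|y_n-\hth(x_n)|/w\bigr),\\
\zeta_n&:=\frac1{T^2}\sum_{i,j=1}^T\chi_i\chi_j\,
\Psi\!\left(\frac{\Delta_{nij}}{16w}\right),
\qquad\Psi(z):=(1-z^2)^{m^2},\label{eq:score}\\
\omega_n&:=\chi_n\clip\bigl(100\zeta_n-96\bigr),
\end{align}
and then the weighted least squares line $\hth'$ for $\omega$.

We have $\chi_n=1$ on $\cG$, and $\chi_n>0$ implies $|e_n|\le4w$. Hence,
if $\chi_n$, $\chi_i$ and $\chi_j$ are positive, the argument of $\Psi$
lies in $[-1,1]$ by \eqref{eq:det}. On this interval,
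\begin{align}
\max\{0,1-m^2z^2\}\le\Psi(z)\le\exp(-m^2z^2).
\end{align}

If $n,i,j\in\cG$, then $|\Delta_{nij}|\le4\tau$, so the argument is at
most $1/(40m)$ in absolute value. Therefore, for $n\in\cG$,
\begin{align}
\zeta_n\ge(1-\beta)^2(1-1/1600)>0.97,\qquad \omega_n=1.
\end{align}
Suppose instead that $\chi_n>0$ and $|e_n|\ge100w/m$. For a separated
pair $(i,j)$, we have $|\Delta_{nij}|\ge50w/m-4\tau\ge48w/m$, so the
value of $\Psi$ is at most $\exp(-9)$. By Lemma \ref{lem:wls},
\begin{align}
\zeta_n\le1-\frac{1-\exp(-9)}{20}<0.96,\qquad \omega_n=0.
\end{align}
Thus every row with a positive weight has $|e_n|<100w/m$, and
\eqref{eq:wls} gives
\begin{align}\label{eq:round}
\|\hth'-\theta\|\le20\left(\tau+\frac{100\beta w}m\right)
\le\frac{w'}{20}+\frac{w'}2\le w'.
\end{align}

The round takes $O(1)$ operations, whatever $k$ is. This is clear except
for \eqref{eq:score}. Expanding the polynomial there gives
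\begin{align}
\zeta_n=\sum_{f}f(x_n,y_n)\sum_{f',f''}c_{ff'f''}\av{\chi f'}\av{\chi f''},
\end{align}
where $f,f',f''$ range over the stored monomials and the coefficients
depend only on $m$ and $w$. Three uses of (O1) give the averages, the
inner sums and $\zeta_n$. The round appends $O(k^4)$ registers.

\subsection{Model output}

Let $0<\eps\le1/2$. For the closed form solution, we choose $R$ so that
\eqref{eq:closed} is at most $\eps/2$. For the iterative solution, we
run
\begin{align}
\rho:=\left\lceil\frac{\log(80/\eps)}{\log(k/\beta)}\right\rceil
\end{align}
rounds, starting from $\hth=0$ and $w=(\eps/2)(k/\beta)^\rho\ge40$. The
last round has $w'=\eps/2$, so \eqref{eq:round} applies in every round
if $\tau\le\eps/800$. Note that $\log(k/\beta)\ge\frac12\log(k/\alpha)$.
In both cases we append $\hth(x_n)$ and apply Lemma \ref{lem:sim} with
$\eta=\eps/2$. We have proved the following.

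\begin{theorem}\label{th:upper}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] There is a transformer with error at most $\eps$,
$L=O(\log2s)$ and $D=2^{O(s\log2s)}$. Its size does not depend on $\eps$
or $N$.
\item[(b)] For every integer $k\ge1$, there is a transformer with
\[
L=O\left(1+\log k+\frac{\log(1/\eps)}{\log(k/\alpha)}\right),
\qquad D=O(k^4L),
\]
such that $|\out(\bP)-\theta(u)|\le\eps$ for every
$(\eps/800)$-admissible pair.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

Part (a) is a closed form solution in the sense of \cite{H1}: the size
is fixed and only the weights grow with the accuracy. Part (b) tolerates
noise on the inliers. For $k=1$ it has the rate of repeated trimming.
For $k=2^{\lceil\sqrt{\log(1/\eps)}\rceil}$ it uses
$O(\sqrt{\log(1/\eps)})$ layers and model dimension
$2^{O(\sqrt{\log(1/\eps)})}$.

Two facts let a round gain $\log k$ bits in $O(1)$ layers. The
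determinant does not refer to the current line, so the monomials never
have to be recomputed. Also, all rows threshold their scores at the same
time, each with its own normalization.

\section{A lower bound on the number of layers}

We show that a small number of outliers can hide the position of the
line from all $L$ layers.

\subsection{Setting of prompts}

Fix a $\TF(D,L,K)$ of finite error. We may assume $\kappa>0$. Indeed, if
$\kappa=0$, all $\sigma_{l,n}$ are continuous and positive on the
compact set of $0$-admissible prompts. The output is then a uniform
limit of the outputs with $\kappa>0$, and our bound will not depend on
$\kappa$.

We also average $\out$ over the permutations of the $N$ samples. This
does not increase the error, because admissibility and the target are
invariant. The layers commute with permutations of rows, so the average
is an affine function of $\sum_{n\le N}\bQ_{L+1}[n,:]$ and
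$\bQ_{L+1}[T,:]$. We denote this number by $\bS_{L+1}$, and put
$\bS_l:=\bQ_l^\top\bQ_l$ for $l\le L$. We call $\bS_1,\ldots,\bS_{L+1}$
the \emph{statistics} of the prompt.

Let $n_0:=\lfloor N/2\rfloor$. For $\bt\in[-1,1]^{n_0}$, let $\bP(\bt)$
be the prompt with $u=1$ and samples
\begin{align}
(1,t_i),\quad(-1,-t_i)\qquad(i=1,\ldots,n_0),
\end{align}
together with $(0,0)$ if $N$ is odd. It has $V=2n_0/N\ge1/4$. If all but
at most $s/2$ entries of $\bt$ equal $t_*$, then it is $0$-admissible
with the line $y=t_*x$, and its target is $t_*$.

\subsection{Statistics available to a layer}

Fix values of $\bS_1,\ldots,\bS_{l-1}$, where $l\le L+1$. By
\eqref{eq:lsa} and \eqref{eq:ln}, for every prompt with these statistics
and every $j\le l$, the $n$-th row of $\bQ_j$ is $q_j(x_n,y_n)$. Here
$q_1$ is the input embedding and
\begin{align}\label{eq:row}
q_{j+1}=q_j+\frac{q_j\bA_j}{\sigma_j},\qquad
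\sigma_j=\sqrt{\|q_j\bA_j\|_2^2/D+\kappa},
\end{align}
where the matrix $\bA_j$ includes the centering and depends only on the
weights and $\bS_j$. Since $\sigma_j$ is a scalar function, the
coordinates of $q_j$ lie in the space $\cV_j$ defined by
\begin{align}
\cV_1:=\operatorname{span}\{1,x,y\},\qquad
\cV_{j+1}:=\cV_j+\sigma_j^{-1}\cV_j.
\end{align}
Let $\Phi_l$ be the span of the functions
\begin{align}
t\mapsto f(1,t)f'(1,t)+f(-1,-t)f'(-1,-t)\qquad(f,f'\in\cV_l).
\end{align}
These are real-analytic on $\mathbb R$, and $\Phi_l$ contains the
function $t$. A product $ff'$ is a combination of monomials of degree at
most $2$ in $x,y$ multiplied by $\prod_{j<l}\sigma_j^{-a_j}$, where
$a_j\in\{0,1,2\}$. Hence, for any $D$ and $K$,
\begin{align}\label{eq:dim}
\dim\Phi_l\le6\cdot3^{l-1}.
\end{align}

\begin{lemma}\label{lem:same}
Let $\Phi_l$ be built from the first $l-1$ statistics of $\bP(\bt)$. If
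$\sum_i\varphi(t_i')=\sum_i\varphi(t_i)$ for all $\varphi\in\Phi_l$,
then $\bP(\bt')$ and $\bP(\bt)$ have the same first $l$ statistics.
\end{lemma}

\begin{proof}
Let $j\le l$, and suppose that the first $j-1$ statistics agree. Then
the rows of $\bQ_j$ are given by the same function $q_j$ for both
prompts. Each entry of $\bS_j$ is the sum over $i$ of one function in
$\Phi_j\subset\Phi_l$, plus a term from the rows that do not depend on
$\bt$. For $j=L+1$, this uses the averaging above and $1\in\cV_j$. Hence
the $j$-th statistics agree.
\end{proof}

We need two further facts. The first limits the oscillation of the
functions in $\Phi_l$. The second says that a few entries of $\bt$ can
compensate exactly for a small movement of all the others. They are
proved in Appendices \ref{app:cross} and \ref{app:comp}.

\begin{lemma}\label{lem:cross}
A nonconstant function in $\Phi_l$ takes each value at most
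$4\cdot8^{l-1}$ times on $\mathbb R$.
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $\Phi$ be a space of real-analytic functions on $\mathbb R$ that
contains $t$ and has dimension at most $M$. Suppose that its nonconstant
members take each value at most $Z$ times. Let $g\ge4M$ be an even
integer, $J\ge2NMZ/g$ an integer, and $I$ a compact interval of length
$|I|>0$. Then there are an interval $I'\subset I$ of length $|I|/J$ and
points $c_1,\ldots,c_{Mg}\in I$ with the following property. For all
$n\le N/2$ and $t_1,\ldots,t_n,t_1',\ldots,t_n'\in I'$, there are
$c_1',\ldots,c_{Mg}'\in I$ such that
\[
\sum_i\varphi(t_i')+\sum_i\varphi(c_i')
=\sum_i\varphi(t_i)+\sum_i\varphi(c_i)\qquad(\varphi\in\Phi).
\]
\end{lemma}

\subsection{Hiding the line}

Assume $s\ge2^{13L}$. We set $M:=6\cdot3^L$ and $Z:=4\cdot8^L$. Let $g$
be the largest even integer not exceeding $s/(2(L+1)M)$, and let
$J:=\lceil2NMZ/g\rceil$. Since $L+1\le2^L$, we have
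$8(L+1)M^2\le288\cdot18^L\le s$. Therefore $g\ge4M$,
$g\ge s/(4(L+1)M)$, and
\begin{align}\label{eq:J}
J\le\frac{16(L+1)M^2Z}\alpha\le\frac{2304\cdot144^L}\alpha
\le\frac{2^{19L}}\alpha.
\end{align}
Put $n_l:=n_0-lMg$. We prove the following claim for
$l=0,1,\ldots,L+1$.

\medskip\noindent
\emph{There are an interval $I_l\subset[-1,1]$ of length $2J^{-l}$ and
values $\bS_1,\ldots,\bS_l$ such that every choice of
$t_1,\ldots,t_{n_l}\in I_l$ extends to a vector $\bt\in[-1,1]^{n_0}$ for
which $\bP(\bt)$ has these first $l$ statistics.}
\medskip

For $l=0$, take $I_0=[-1,1]$. Suppose that the claim holds for $l-1$.
The values $\bS_1,\ldots,\bS_{l-1}$ determine $\Phi_l$. By
\eqref{eq:dim} and Lemma \ref{lem:cross}, we may apply Lemma
\ref{lem:comp} to $\Phi_l$ and $I_{l-1}$. We obtain an interval $I_l$
and points $c_1,\ldots,c_{Mg}$.

Set the first $n_l$ entries to the midpoint of $I_l$, and the next $Mg$
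entries to $c_1,\ldots,c_{Mg}$. These $n_{l-1}$ entries lie in
$I_{l-1}$. They therefore extend to a vector $\bt$ whose prompt has the
statistics $\bS_1,\ldots,\bS_{l-1}$. We define $\bS_l$ to be the $l$-th
statistic of this prompt.

Now replace the first $n_l$ entries by arbitrary points of $I_l$.
Replace the next $Mg$ entries by the points $c_i'$ of Lemma
\ref{lem:comp}, and keep all other entries. The sum of every function in
$\Phi_l$ is unchanged. By Lemma \ref{lem:same}, so are the first $l$
statistics. This proves the claim.

Finally, for any $t_*\in I_{L+1}$, set the first $n_{L+1}$ entries to
$t_*$ and extend them by the claim. At most $(L+1)Mg\le s/2$ entries
differ from $t_*$, so the prompt is $0$-admissible with target $t_*$.
The averaged output $\bS_{L+1}$ is the same for all $t_*$. At one
endpoint of $I_{L+1}$, it therefore misses the target by at least
$J^{-(L+1)}$. With \eqref{eq:J}, we obtain the following.

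\begin{theorem}\label{th:lower}
If $s\ge2^{13L}$, then for all $D$, $K$ and all real weights, the error
of $\TF(D,L,K)$ is at least $(\alpha\,2^{-19L})^{L+1}$.
\end{theorem}

\subsection{Optimal number of layers}

If the error is at most $\eps$, Theorem \ref{th:lower} shows that either
$13L>\log s$ or
\begin{align}
\log(1/\eps)\le(L+1)\bigl(19L+\log(1/\alpha)\bigr)
\le38L^2+2L\log(1/\alpha).
\end{align}
In the second case, one of the two terms on the right is at least
$\frac12\log(1/\eps)$. The three resulting bounds on $L$ are matched by
Theorem \ref{th:upper}(a), and by Theorem \ref{th:upper}(b) with
$k=2^{\lceil\sqrt{\log(1/\eps)}\rceil}$ and with $k=1$. This gives our
main result.

\begin{theorem}\label{th:main}
For all $1\le s\le N/200$ and $0<\eps\le1/2$,
\[
L^*(\eps)=\Theta\left(1+\min\left\{\log s,\ \sqrt{\log(1/\eps)},\
\frac{\log(1/\eps)}{\log(N/s)}\right\}\right).
\]
\end{theorem}

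\subsection{Discussion}

\emph{Normalization is necessary.} If it is removed, every $q_j$ is
affine. Lemma \ref{lem:same} then holds with
$\Phi=\operatorname{span}\{1,t,t^2\}$ in place of $\Phi_l$, for every
$l$. Let $s\ge72$. Apply Lemma \ref{lem:comp} once, with $M=3$, $Z=2$,
$I=[-1,1]$, $g$ the largest even integer not exceeding $s/6$, and
$J=\lceil12N/g\rceil$. As above, the error is at least
$1/J\ge\alpha/145$, at any depth and width. Plain least squares already
has error $O(\alpha)$ by \eqref{eq:wls}.

\emph{Other robust estimators.} The lower bound uses only that the
target is $t_*$ on our prompts, which is an instance of the exact fit
property \cite{Rousseeuw}. The least absolute deviations line has this
property, since $t_*$ and $-t_*$ are the majority responses at $x=1$ and
$x=-1$. Take $s=\lfloor N/200\rfloor$. It follows that approximating its
prediction within $\eps$, on all prompts with entries in $[-1,1]$ and
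$V\ge1/4$, needs $\Omega(\min\{\log N,\sqrt{\log(1/\eps)}\})$ layers.
Replacing squares by absolute values thus destroys the fixed-depth
closed form of \cite{H1}.

\emph{Other architectures.} The proof of Theorem \ref{th:lower} is
unchanged under the mask of \cite{H2}, which only removes the last row
from the Gram matrices. It also allows learned gains and biases in the
normalization, which preserve the spaces $\cV_j$. It does not extend to
wide feed-forward layers, which invalidate \eqref{eq:dim}. Indeed, if
the monomials were supplied for free, one round of Section
\ref{sec:iter} with $k=\lceil80/\eps\rceil$ would suffice.

\section{Conclusion and future work}

We determined the depth at which linear self-attention with layer
normalization recovers a line in the presence of outliers. The
normalization gives each sample one nonlinear operation per layer. This
is enough to remove the outliers, and no width can make up for having
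only one. The following questions remain open.

\begin{itemize}
\item Our results concern representation and the worst case, and the
hard prompts depend on the weights. We have run no experiments. We do
not know whether training finds these solvers, or how much easier random
outliers are.
\item The constructions use very large weights and exact arithmetic, and
their width grows with $s$ or $1/\eps$. The optimal depth under a bound
on the width or the weights is not determined here.
\item The constants $1/4$ and $1/200$ were chosen for convenience. It
would be interesting to reach the largest fraction of outliers at which
the line is identifiable, and to find the dependence on the dimension in
multiple regression.
\item For least absolute deviations on arbitrary prompts, we have proved
only the lower bound.
\end{itemize}

\appendix

\section{Implementation of the operations}\label{app:sim}

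We prove Lemma \ref{lem:sim}. We use the following fact twice. Suppose
that a composition of continuous maps, each with an open domain, is
defined on a compact set. If each map is approximated uniformly on
compact subsets of its domain, then the composition is approximated
uniformly on the compact set. This follows by induction from uniform
continuity on compact neighborhoods.

A \emph{basic step} appends $a^{(i)}/\sqrt{b^2+c^2}$ for any number of
forms $a^{(i)}$ and two forms $b,c$ with $b^2+c^2>0$. Operation (O1) is
a basic step with $c=0$. For (O2) with multiplier $v$, choose a constant
$\lambda$ with $v+\lambda>0$ on the compact set. Append
$v':=1/(v+\lambda)$, then $z/v'$ for all the registers $z$ concerned,
and then $z/v'-\lambda z=zv$. This takes three basic steps. For (O3),
two basic steps give $1/\sqrt{z^2+\gamma^2}$ and its reciprocal, which
converges uniformly to $|z|$ as $\gamma\to0$. We fix $\gamma>0$ small
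enough. It remains to approximate a basic step by one layer.

The input embedding copies $1,x,y$ to three coordinates and sets the
others to zero. We reserve four coordinates that are never read, and two
coordinates for each appended register. A head with $\bW_1=\bI$, and
with $\bW_2$ having a single nonzero entry $1$ at $(j',o)$, writes
\[
\sum_{i,j}\bW_3[i,j]\,\bQ[n,i]\,(\bQ^\top\bQ)[j,j']
\]
into coordinate $o$ of row $n$. Hence $D^2$ heads can write an arbitrary
form into every coordinate. For $\delta>0$, we write
$(b,-b,c,-c)/\delta$ into the four reserved coordinates and
$(a^{(i)},-a^{(i)})$ into fresh pairs, and zero elsewhere.

Each row then has mean zero, so \eqref{eq:ln} leaves the old registers
unchanged. The first coordinate of the $i$-th fresh pair becomes
\begin{align}
\delta\sqrt{D/2}\cdot
\frac{a^{(i)}}{\sqrt{b^2+c^2+
\delta^2\left(\sum_j(a^{(j)})^2+\kappa D/2\right)}}.
\end{align}
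The known factor $\delta\sqrt{D/2}$ is removed by the weights that later
read this coordinate, including the output weights. The remaining factor
converges to the desired value as $\delta\to0$, uniformly on compact
sets on which $b^2+c^2>0$. \qed

\section{Number of solutions of $\varphi(t)=c$}\label{app:cross}

We prove Lemma \ref{lem:cross}. Put
$\sigma_j^\pm(t):=\sigma_j(\pm1,\pm t)$, and let $\cV_j^\pm$ be the
corresponding restrictions of $\cV_j$. Let $\mathbb F$ be the field
generated over $\mathbb C(t)$ by the $\sigma_j^\pm$ with $j<l$, inside
the field of functions meromorphic near the real axis. By
\eqref{eq:row}, it is obtained by adjoining $2(l-1)$ square roots
successively. Thus $d:=[\mathbb F:\mathbb C(t)]\le4^{l-1}$.

We use the standard fact that, for nonconstant $f\in\mathbb F$, the
divisors of zeros and of poles of $f$ both have degree
$[\mathbb F:\mathbb C(f)]$ \cite[Theorem 1.4.11]{Stichtenoth}. For an
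effective divisor $E$, let $\mathcal L(E)$ be the space of functions
whose poles are bounded by $E$.

Let $E_1^\pm$ be the divisor of poles of $t$. It has degree $d$, and
$\cV_1^\pm\subset\mathcal L(E_1^\pm)$. Suppose that
$\cV_j^\pm\subset\mathcal L(E_j^\pm)$. By \eqref{eq:row},
$(\sigma_j^\pm)^2\in\mathcal L(2E_j^\pm)$, so
$\sigma_j^\pm\in\mathcal L(E_j^\pm)$. Its divisor of zeros therefore has
degree at most $\deg E_j^\pm$. Adding this divisor to $E_j^\pm$ gives
$E_{j+1}^\pm$ with $\cV_{j+1}^\pm\subset\mathcal L(E_{j+1}^\pm)$. Hence
$\deg E_l^\pm\le2^{l-1}d$.

For nonconstant $\varphi\in\Phi_l$ and real $c$, the function
$\varphi-c$ lies in $\mathcal L(2E_l^++2E_l^-)$. It thus has at most
$4\cdot2^{l-1}d\le4\cdot8^{l-1}$ zeros. Distinct real points define
distinct places of $\mathbb F$ through the order of vanishing, and the
lemma follows. \qed

\section{Compensation by a few samples}\label{app:comp}

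We prove Lemma \ref{lem:comp}. Constant functions impose no condition.
Let $\psi=(\psi_1,\ldots,\psi_d)$, with $1\le d\le M$, represent a basis
of $\Phi$ modulo constants. The differences $\psi(t)-\psi(t')$ with
$t,t'\in I$ form a compact set that spans $\mathbb R^d$. Choose $d$ of
them, $\psi(b_i)-\psi(a_i)$, whose determinant is largest in absolute
value. Change the basis so that they become the standard unit vectors
$\boldsymbol e_i$. By Cramer's rule and maximality,
\begin{align}\label{eq:osc}
\|\psi(t)-\psi(t')\|_\infty\le1\qquad(t,t'\in I).
\end{align}

Each $\psi_i$ is piecewise monotone on $I$, has a range of length at
most $1$, and takes each value at most $Z$ times. Its total variation on
$I$ is therefore at most $Z$. Divide $I$ into $J$ equal intervals. On
one of them, which we call $I'$, the total variations of the $\psi_i$
sum to at most $MZ/J$. For points $t_i,t_i'\in I'$ as in the lemma, the
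vector $z:=\sum_i\psi(t_i)-\sum_i\psi(t_i')$ then satisfies
\begin{align}
\|z\|_\infty\le\frac{NMZ}{2J}\le\frac g4.
\end{align}

We use $d$ groups of $g$ points, and keep the other $(M-d)g$ points
fixed anywhere in $I$. For $\xi\in[0,g]^d$, the $i$-th group is placed
as follows. If $\xi_i=g$, all its points are at $b_i$. Otherwise, let
$\phi:=\xi_i-\lfloor\xi_i\rfloor$. Then $\lfloor\xi_i\rfloor$ points are
at $b_i$, one point is at $t=(1-\phi)a_i+\phi b_i$, and the rest are at
$a_i$. The sum of $\psi$ over the group is continuous in $\xi_i$. It
equals $g\psi(a_i)+\xi_i\boldsymbol e_i$ plus the remainder
\[
(1-\phi)\bigl(\psi(t)-\psi(a_i)\bigr)+\phi\bigl(\psi(t)-\psi(b_i)\bigr),
\]
which vanishes at integers and has norm at most $1$ by \eqref{eq:osc}.
The sum over all groups is therefore
\[
g\sum_i\psi(a_i)+\xi+\eta(\xi),
\]
where $\eta$ is continuous and $\|\eta\|_\infty\le d\le g/4$.

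Let the points $c_i$ be those given by $\xi^\circ:=(g/2,\ldots,g/2)$,
for which $\eta(\xi^\circ)=0$. The continuous map
$\xi\mapsto\xi^\circ+z-\eta(\xi)$ sends $[0,g]^d$ into itself. By
Brouwer's theorem it has a fixed point $\xi$. Since
$\xi+\eta(\xi)=\xi^\circ+z$, the points $c_i'$ given by $\xi$ satisfy
$\sum_i\psi(c_i')=\sum_i\psi(c_i)+z$, as required. \qed

\begin{thebibliography}{99}

\bibitem{Brown} T. Brown et al., Language models are few-shot learners,
NeurIPS, 2020.

\bibitem{Garg} S. Garg, D. Tsipras, P. Liang and G. Valiant, What can
transformers learn in-context? A case study of simple function classes,
NeurIPS, 2022.

\bibitem{Oswald} J. von Oswald et al., Transformers learn in-context by
gradient descent, ICML, 2023.

\bibitem{Bai} Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei,
Transformers as statisticians: Provable in-context learning with
in-context algorithm selection, NeurIPS, 2023.

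\bibitem{Fu} D. Fu, T.-Q. Chen, R. Jia and V. Sharan, Transformers learn
to achieve second-order convergence rates for in-context linear
regression, NeurIPS, 2024.

\bibitem{Giannou} A. Giannou, L. Yang, T. Wang, D. Papailiopoulos and
J. D. Lee, How well can transformers emulate in-context Newton's
method?, arXiv:2403.03183, 2024.

\bibitem{Gatmiry} K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka and
S. Kumar, On the role of depth and looping for in-context learning with
task diversity, arXiv:2410.21698, 2024.

\bibitem{Akyurek} E. Aky\"urek, D. Schuurmans, J. Andreas, T. Ma and
D. Zhou, What learning algorithm is in-context learning? Investigations
with linear models, ICLR, 2023.

\bibitem{H1} K. Hagiwara, In-context learning of closed form solution to
simple linear regression task using transformer with linear
self-attention, arXiv:2607.15819, 2026.

\bibitem{H2} K. Hagiwara, In-context learning of solution to simple
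linear regression task using transformer with masked linear
self-attention, arXiv:2611.02817, 2026.

\bibitem{Wu} L. Wu, C. Zhang and Y. Cao, Looped transformers with layer
normalization provably learn the power method, arXiv:2606.00605, 2026.

\bibitem{Ni} Y. Ni, Y. Guo, J. Jia and L. Huang, On the nonlinearity of
layer normalization, ICML, 2024.

\bibitem{Anwar} U. Anwar, J. von Oswald, L. Kirsch, D. Krueger and
S. Frei, Understanding in-context learning of linear models in
transformers through an adversarial lens, TMLR, 2025.

\bibitem{Li} T. Li, C. Zhang, X. Chen, Y. Cao and D. Zou, On the
robustness of transformers against context hijacking for linear
classification, arXiv:2502.15609, 2025.

\bibitem{Cheng} C. Cheng et al., Exploring the robustness of in-context
learning with noisy labels, arXiv:2404.18191, 2024.

\bibitem{Tables} Robustness from the prior: Regression in context from
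contaminated tables, arXiv:2612.12150, 2026.

\bibitem{Vladymyrov} M. Vladymyrov, J. von Oswald, M. Sandler and R. Ge,
Linear transformers are versatile in-context learners, NeurIPS, 2024.

\bibitem{Bhatia} K. Bhatia, P. Jain and P. Kar, Robust regression via
hard thresholding, NeurIPS, 2015.

\bibitem{Fischler} M. A. Fischler and R. C. Bolles, Random sample
consensus, Communications of the ACM, 24, 1981.

\bibitem{Welch} L. R. Welch and E. R. Berlekamp, Error correction for
algebraic block codes, US Patent 4,633,470, 1986.

\bibitem{Nemirovski} A. S. Nemirovsky and D. B. Yudin, Problem
Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{Kane} D. M. Kane, Small designs for path-connected spaces and
path-connected homogeneous spaces, Transactions of the AMS, 367, 2015.

\bibitem{Rousseeuw} P. J. Rousseeuw and A. M. Leroy, Robust Regression
and Outlier Detection, Wiley, 1987.

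\bibitem{Stichtenoth} H. Stichtenoth, Algebraic Function Fields and
Codes, 2nd ed., Springer, 2009.

\end{thebibliography}

\end{document}
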